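# Nearly Maximum Stability with Oblivious Redundancy, and Its Price in Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study redundancy with Processor Sharing servers, Poisson arrivals and identical copies, for a dispatcher that knows neither the capacities nor the queue lengths. With the usual placement of $d$ copies per job, such a system may sustain only a fraction $1/d$ of the traffic that an informed dispatcher can handle. We show that in large systems almost all of this loss is avoided by changing only the static placement probabilities. The construction uses spatial coupling, an idea from coding theory.

In our first result, servers come in pools of $L$ identical machines and each job is compatible with at most $d$ pools. A single rule attains a fraction $1-O(\sqrt{d\log d/L})$ of the maximum stability threshold, for every compatibility structure, all capacities, and every job size distribution with finite mean. In our second result, there are $K$ servers with arbitrary capacities in $[1,M]$ and no compatibility constraints. With high probability as $K\to\infty$, a randomized rule comes arbitrarily close to the threshold of joining the shortest of $d$ queues. No oblivious rule with $d$ copies can guarantee more.

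Finally, in the pooled model we consider rules that attain a fraction $1-\varepsilon$ of the maximum for all capacities. Their best mean response time at that load, over all pool sizes, is $(1/\varepsilon)^{\Theta(1/\varepsilon)}$. The lower bound assumes finite variance, a job type with at least two pools, and capacities that can be fully used with positive routing fractions.

*Key words:* redundancy models; load balancing; stochastic stability; processor sharing; spatial coupling.

## 1 Introduction

Redundancy lets a dispatcher use fast servers without knowing which ones they are. A job is copied to several servers and leaves when its first copy completes. When all copies have the same size, the service given to the other copies is lost. Under Processor Sharing (PS) the loss can be severe: $K$ servers of capacity $\mu$, with $d$ uniformly placed copies per job, sustain an arrival rate of only $K\mu/d$ [2, 19].

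Anton, Ayesta, Jonckheere and Verloop [1] found the stability threshold for heterogeneous servers and arbitrary job types. Their aim was to understand when redundancy helps a dispatcher that is oblivious to capacities and queue lengths. They showed that it beats Bernoulli routing when the capacities are sufficiently unequal, and observed that for some parameters it even matches Join the Shortest Queue (JSQ). They take the placement probabilities as given.

We ask how much traffic an oblivious dispatcher can sustain when it chooses these probabilities. If the capacities were known, one copy per job with suitable routing would be optimal. The difficulty is that one choice must work for all capacities.

In large systems, the dispatcher can sustain almost as much traffic as JSQ. It arranges the servers on a line and places the copies of each job at nearby random positions. Servers at an end of the line receive less traffic. They complete their jobs quickly, which relieves their neighbors, and the effect travels along the line. The servers still use plain PS, and the dispatcher receives no feedback.

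Our main findings, all for Poisson arrivals and identical copies with finite mean, are the following.

- With pools of $L$ identical servers, one rule depending only on $d$ and $L$ attains a fraction $1-O(\sqrt{d\log d/L})$ of the maximum stability threshold. The bound is uniform in the number of pools, the job types, their frequencies and the capacities (Proposition 1).
- With $K$ unconstrained servers whose unknown capacities lie in $[1,M]$, the best arrival rate that can be guaranteed with $d$ copies, with high probability as $K\to\infty$, is asymptotically the threshold of JSQ($d$). For $d\ge M$ this is the total capacity (Proposition 2 and Corollary 3).
- In the pooled model, attaining a fraction $1-\varepsilon$ of the maximum for all capacities costs a mean response time of $(1/\varepsilon)^{\Theta(1/\varepsilon)}$. The upper bound uses sufficiently large pools. The lower bound holds for every static rule with a bounded number of copies, under a finite variance and two non-degeneracy conditions (Proposition 5).

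Section 2 discusses related work and Section 3 defines the model. Section 4 explains the mechanism on an example. Section 5 gives the stability results, and Section 6 compares policies and treats delay. Section 7 presents the three lemmas behind the results. The remaining proofs are in the Appendix.

## 2 Related work

For independent exponential copies and FCFS servers, redundancy does not reduce the stability region [10]. For identical copies under PS, the homogeneous threshold is due to [2, 19] and the heterogeneous one to [1], which is the closest work to ours. See [3] for a survey.

The loss can be avoided by changing the scheduler. With exponential sizes, this was shown for Random Order of Service in the homogeneous redundancy-$d$ model [2] and for a redundancy-aware discipline in [4]. Raaijmakers and Borst [18] optimize static placement probabilities under FCFS. When speeds and job types are known and copies are identical, they find that no replication is best. Gao, Iravani and Perry [9] study how to allocate capacity in fork-join systems with redundancy. We keep PS, and the capacities are neither known nor controlled.

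Spatial coupling originates in coding theory [8]. Kudekar, Richardson and Urbanke proved that it raises the threshold of iterative decoding to that of optimal decoding, and that one construction works for many channels [13, 14]. Yedla et al. [22] give a proof for general scalar recursions. Walzer [21] used the idea to build random hypergraphs whose peeling threshold approaches their orientability threshold. Coupling in several dimensions appears in [17].

We take the idea of coupling from this literature. It applies because the recursion of [1] is a weighted peeling process. We need a guarantee that is uniform over all structures and capacities, so we give a direct proof based on geometric offsets and a convex minimization. The minimization is a discrete form of the inversion of choice probabilities in random utility models [12]. Our delay lower bound has an analogue in the $\Omega(1/\varepsilon)$ bound on decoding iterations of [20], but it concerns a stationary queueing system and is proved differently.

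To the best of our knowledge, neither the throughput achievable by oblivious placement under PS nor its cost in delay was known. Table 1 summarizes the thresholds.

**Table 1.** Thresholds for $K$ PS servers with capacities $\mu_{(1)}\le\dots\le\mu_{(K)}$. Minima are over $d\le k\le K$.

| Policy | Information used | Threshold | Equal capacities |
|---|---|---|---|
| Bernoulli | none | $K\mu_{(1)}$ | $K\mu$ |
| Redundancy-$d$ [1] (light tails, no atoms) | none | $\min_k \binom Kd\mu_{(k)}/\binom{k-1}{d-1}$ | $K\mu/d$ |
| JSQ($d$) [7] (exponential sizes) | queue lengths | $\lambda^J_d=\min_k \binom Kd\sum_{j\le k}\mu_{(j)}/\binom kd$ | $K\mu$ |
| **This paper** (large $K$, capacities in $[1,M]$, with high probability) | none | $\ge(1-\varepsilon)\lambda^J_d$ | $\ge(1-\varepsilon)K\mu$ |

## 3 Model description

A *redundancy system* consists of a finite set $V$ of PS servers with capacities $\mu_v>0$, and a distribution $P=(P_A)$ on the nonempty subsets of $V$. Jobs arrive as a Poisson process of rate $\lambda$. Each job independently draws a set $A$ from $P$ and an independent size $X>0$, with $\mathbf E X=1$. It sends a copy of size $X$ to every server in $A$.

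We write $Q_v(t)$ for the number of copies at server $v$. Each of them is served at rate $\mu_v/Q_v(t)$. When one copy completes, all copies of that job are removed.

The system is *stable* if it empties almost surely from every initial state and the time between successive entrances to the empty state has finite mean. It is then positive Harris recurrent, and $\bar T$ denotes its stationary mean response time. Otherwise we call it unstable.

For $U\subseteq V$, let $\mu(U)=\sum_{v\in U}\mu_v$ and $P[U]=\sum_{A\subseteq U}P_A$. Jobs with $A\subseteq U$ must be served in full by $U$. By the law of large numbers, stability under any scheduling discipline therefore requires

$$\lambda P[U]\le\mu(U)\qquad\text{for all }U\subseteq V.\tag{1}$$

Throughout, $d\ge2$ and $H_d=1+\frac12+\dots+\frac1d$.

### The pooled model

There is a finite set $S$ of server types. Type $s$ is a pool of $L$ servers $(s,1),\dots,(s,L)$, each of capacity $\mu_s$. A job has type $c\in\mathcal C$ with probability $p_c>0$, where $c\subseteq S$ is its nonempty set of compatible pools and $|c|\le d$. Every pool belongs to some type. The model of [1] is the case $L=1$.

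A *placement rule* assigns to each type a distribution on nonempty sets of at most $d$ compatible servers. It does not depend on the capacities, the job sizes or the state.

With $p[U]=\sum_{c\subseteq U}p_c$, define

$$\lambda^J=\min_{U\subseteq S:\ p[U]>0}\frac{\mu(U)}{p[U]}.\tag{2}$$

By the argument for (1), no policy is stable when $\lambda>L\lambda^J$. We call $L\lambda^J$ the *maximum stability threshold*. JSQ attains it for exponential sizes [7]. By the max-flow min-cut theorem, $\lambda^J$ is the largest number for which there are *routing fractions* $r_{c,s}\ge0$ with

$$\sum_{s\in c}r_{c,s}=1\quad(c\in\mathcal C),\qquad \lambda^J\sum_{c\ni s}p_cr_{c,s}\le\mu_s\quad(s\in S).\tag{3}$$

We use two benchmarks. Bernoulli routing has threshold $L\lambda^B$, where $\lambda^B=\min_s\mu_s/\sum_{c\ni s}(p_c/|c|)$.

For the second, suppose that $X$ has no atoms and that $\sup_a\mathbf E[(X-a)1\{X-a>y\}\mid X>a]\to0$ as $y\to\infty$. The main result of [1] states that, with $L=1$ and a copy at every compatible server, the system is stable below and unstable above

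$$\lambda^R=\min_{\emptyset\ne U\subseteq S}\ \max_{s\in U}\ \frac{\mu_s}{\sum_{c:\,s\in c\subseteq U}p_c}.\tag{4}$$

In [1] the minimum runs only over the sets obtained by repeatedly removing the maximizing servers. The two minima agree: for an arbitrary $U$, consider the first of its servers to be removed. For general $L$, choosing a server independently and uniformly in each compatible pool gives the threshold $L\lambda^R$, because the recursion then removes whole pools. Our main results do not rely on (4).

**Definition 1 (Coupled rule).** Fix $\theta>0$. To choose $k$ positions, draw $i_0$ uniformly from $\{1,\dots,L\}$ and independent integer offsets $\xi_1,\dots,\xi_k$ with
$$\mathbf P(\xi_j\ge m)=e^{-\theta m},\qquad m=0,1,\dots$$
Repeat the whole draw until all positions $i_j=i_0+\xi_j$ are at most $L$. A job of type $\{s_1,\dots,s_k\}$ sends its copies to $(s_1,i_1),\dots,(s_k,i_k)$.

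Every job thus still has one copy in each of its compatible pools.

### The unconstrained model

Here there are $K\ge d$ servers with arbitrary capacities in $[1,M]$, and every job may use every server. An *oblivious rule* is a distribution $P$ on sets of at most $d$ servers. It may be drawn at random once, before the system starts, with a law that does not depend on the capacities. The benchmark is

$$\lambda^J_d(\mu)=\min_{d\le k\le K}\frac{\binom Kd}{\binom kd}\sum_{j=1}^k\mu_{(j)},$$

which is (2) when each job is compatible with $d$ uniformly chosen servers.

In this model, the coupled rule first draws $L$ disjoint blocks of $\lfloor K/L\rfloor$ servers uniformly at random. The remaining servers are not used. Each job draws $d$ positions as in Definition 1 and, independently for each $j$, picks a uniform server in block $i_j$. A server picked more than once receives a single copy.

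## 4 An illustrative example

Take two pools and the single type $\{1,2\}$. Then
$$\lambda^B=2\min(\mu_1,\mu_2),\qquad \lambda^R=\max(\mu_1,\mu_2),\qquad \lambda^J=\mu_1+\mu_2.$$

To see the mechanism, use uniform offsets in place of geometric ones. Fix $m\le L$ and let each job choose uniformly among the pairs $\{(1,i),(2,i+j)\}$ with $0\le j<m$ and $i+j\le L$. There are $mL-\binom m2$ such pairs.

For $k\in\{0,\dots,m\}$, order the servers by giving $(1,i)$ the label $i+k-\frac12$ and $(2,i)$ the label $i$. A server of pool 2 comes first in at most $k$ of its pairs, and a server of pool 1 in at most $m-k$. Apply (4) to these $2L$ servers, using the first server of each set $U$. The threshold is at least

$$\Big(mL-\binom m2\Big)\max_{0\le k\le m}\min\Big\{\frac{\mu_1}{m-k},\frac{\mu_2}{k}\Big\}.$$

For $1\ll m\ll L$, this is close to $L(\mu_1+\mu_2)$. The best $k$ depends on the capacities, but it appears only in the analysis. The dispatcher does not need it.

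**Table 2.** Thresholds for $L=100$. The same rule, with $m=6$, is used in every row.

| $(\mu_1,\mu_2)$ | Bernoulli | Usual redundancy | Rule above (lower bound) | Maximum |
|---|---|---|---|---|
| $(1,1)$ | 200 | 100 | 195 | 200 |
| $(1,2)$ | 200 | 200 | 292.5 | 300 |
| $(1,3)$ | 200 | 300 | 351 | 400 |
| $(5,1)$ | 200 | 500 | 585 | 600 |

In a general system each pool needs its own shift, and the shifts must suit all job types at once. Lemma 7 shows that such shifts exist.

## 5 Stability condition

### 5.1 Multi-type job multi-type server system

**Proposition 1.** *Consider the pooled model under the coupled rule with $\theta=\sqrt{H_d/((d-1)L)}$. For every $(S,\mathcal C,p)$ with types of size at most $d$, all capacities, and every size distribution with unit mean, the system is stable if*

$$\lambda<\Big(1-2\sqrt{\frac{(d-1)H_d}{L}}\Big)L\lambda^J.$$

*No policy is stable if $\lambda>L\lambda^J$.*

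Neither the rule nor the relative loss depends on the number of pools, the type frequencies or the capacities.

### 5.2 Servers with arbitrary capacities

The dispatcher does not need to know groups of identical servers.

**Proposition 2.** *Consider the unconstrained model, with $0<\varepsilon\le\frac12$ and $\mu\in[1,M]^K$.*

*(i) Use the coupled rule with $\theta=\varepsilon/(16d)$ and $L=\lceil128dH_d/\varepsilon^2\rceil$, and let $K\ge16(L+d^2M)/\varepsilon$. With probability at least*
$$1-K\exp\Big(-\frac{\varepsilon^2\lfloor K/L\rfloor}{128M^4}\Big)$$
*over the blocks, the following holds. For every $\lambda\le(1-\varepsilon)\lambda^J_d(\mu)$ and every size distribution with unit mean, the system is stable and*
$$\bar T\le\exp(200\,d^2M^2/\varepsilon^2).$$

*(ii) For every oblivious rule there is a permutation of the capacities for which the system is unstable at $\lambda=(1+\varepsilon)\lambda^J_d(\mu)$ with probability at least $\varepsilon/(2M^2)$. This holds under any scheduling discipline.*

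Hence $\lambda^J_d(\mu)$ is asymptotically the largest arrival rate that an oblivious rule can guarantee with probability tending to one. The response time bound in (i) does not depend on $K$.

**Corollary 3.** *If $d\ge M$, then $\lambda^J_d(\mu)=\sum_v\mu_v$ for all $\mu\in[1,M]^K$. In that case, Proposition 2(i) guarantees a fraction $1-\varepsilon$ of the total capacity.*

*Remark 1.* The initial randomization is necessary. Let $K$ be even and let $X$ satisfy the assumptions of (4). Suppose that a fixed $P$ is stable at $\lambda=\phi\sum_v\mu_v$ for all $\mu\in\{1,2\}^K$. With unit capacities, (4) lets us remove servers one at a time so that $P[\cdot]$ drops by at most $1/(\phi K)$ at each step. This leaves a set $U$ of $K/2$ servers with $P[U]\ge1-1/(2\phi)$. With capacity 1 on $U$ and 2 elsewhere, (1) gives $P[U]\le1/(3\phi)$. Thus $\phi\le5/6$.

## 6 When does redundancy improve stability, and at what price

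### 6.1 Comparison with Bernoulli routing

If $\lambda^B=\lambda^J$, no policy improves on Bernoulli routing. By Proposition 1, this is the only exception once the pools are large.

**Corollary 4.** *In the pooled model, suppose that $\lambda^B<\lambda^J$ and $L>4(d-1)H_d/(1-\lambda^B/\lambda^J)^2$. Then the rule of Proposition 1 has a strictly larger stability region than Bernoulli routing.*

For the heterogeneous four-server example in [1, Section 4], we have $\lambda^B=40/9$, $\lambda^R=8$ and $\lambda^J=12$. Coupling thus raises the threshold from $8L$ to $(12-o(1))L$.

In the unconstrained model, let the capacities be equally spaced in $[1,M]$. Bernoulli routing sustains $K$, and redundancy-$d$ sustains $KM/d$ [1]. Here $\lambda^J_d=K(M+1)/2$ for every $d\ge2$, since both $k/K$ and $\binom k2/\binom K2$ are at least $\binom kd/\binom Kd$.

### 6.2 The price in delay

In the pooled model, call a placement rule *$\varepsilon$-efficient* if it is stable at $\lambda=(1-\varepsilon)L\lambda^J$ for every capacity vector. Call a capacity vector *interior* if

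$$\mu_s=\mu(S)\sum_{c\ni s}p_cr_{c,s}\qquad(s\in S)$$

for some routing fractions that are all positive. Every $(S,\mathcal C,p)$ has interior vectors. In the example of Section 4, all capacity vectors are interior.

**Proposition 5.** *Fix $(S,\mathcal C,p)$ and $d$, and let $\lambda=(1-\varepsilon)L\lambda^J$.*

*(i) For every $0<\varepsilon\le\frac12$ there are a pool size $L$ and an $\varepsilon$-efficient rule, depending only on $(S,\mathcal C,d,\varepsilon)$, such that for all capacities and every size distribution with unit mean,*
$$\bar T\le\frac{32}{\varepsilon^2\mu_{\min}}\Big(\frac{4\lambda^J}{\varepsilon\mu_{\min}}\Big)^{18|\mathcal C|d^3/\varepsilon}.$$

*(ii) Suppose that $\mathbf EX^2<\infty$, some type contains at least two pools, and $\mu$ is interior. There are $\delta_0,\varepsilon_0>0$, depending only on $(S,\mathcal C,p,d,\mu)$ and the law of $X$, with the following property. For $\varepsilon<\varepsilon_0$, every $\varepsilon$-efficient rule, with any pool size, satisfies at the capacities $\mu$*
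$$\bar T\ge(1/\varepsilon)^{\delta_0/\varepsilon}.$$

Under the assumptions of (ii), the optimal value of $\log\bar T$ is therefore $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$. A dispatcher that knows the capacities can route single copies according to (3) and obtain $\bar T\le1/(\varepsilon\mu_{\min})$. Ignorance of the capacities thus costs almost nothing in throughput, but its cost in delay is superexponential in $1/\varepsilon$.

The rule in (i) places the servers on a multidimensional box, and its pools are much larger than those of Proposition 1.

## 7 Proof of the main results

The results rest on three lemmas, proved in Appendix B. We deduce Proposition 1 here and the other statements in Appendix A.

### Sufficient stability condition

**Lemma 6.** *Consider a redundancy system. Suppose that there are weights $h_v>0$ and a number $\rho<1$ such that*

$$\lambda\sum_{A\ni v}P_A\,\frac{\min_{u\in A}h_u}{h_v}\le\rho\mu_v\qquad\text{for all }v\in V.\tag{5}$$

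*Then the system is stable, and*
$$\bar T\le\frac{2}{(1-\rho)^2}\,\frac{\max_vh_v}{\min_v\mu_vh_v}.$$

One may think of $h_v$ as proportional to the time that server $v$ needs to give one unit of service to a copy. The fraction in (5) is then the part of the job that $v$ has served when the job leaves.

### Weights for the coupled rule

To cover both models, we let a type be a tuple $c=(s_1,\dots,s_k)$, with $k\le d$, whose entries may repeat. A server named more than once receives one copy. Now $p[U]$ is the probability that all entries lie in $U$, and $\lambda^J$ is still defined by (2). Server $(s,i)$ may have any capacity at least $\mu_s$.

For $0<\lambda_0<\lambda^J$ and $a\in\{0,1,\dots\}^S$, put

$$\Psi(a)=\sum_s\mu_sa_s-\lambda_0\,\mathbf E\min_j(a_{s_j}+\xi_j),$$

where the type has law $p$ and the offsets are independent geometric variables as in Definition 1, without any rejection.

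**Lemma 7.** *Let $\gamma=e^{\theta(d-1)}$ and $\beta>\gamma$, and suppose that $\alpha=1-H_d/(\theta L)>0$. Then $\Psi$ has a minimizer $a$, which satisfies*

$$\Big(1-\frac{\lambda_0}{\lambda^J}\Big)\sum_s\mu_sa_s\le\frac{\lambda_0}{\theta}.\tag{6}$$

*Under the coupled rule, the weights $h_{(s,i)}=\beta^{a_s+i}$ satisfy the inequalities (5) with*

$$\rho=\frac{\lambda}{\alpha L\lambda_0}\cdot\frac{\gamma(\beta-1)}{\beta-\gamma}.\tag{7}$$

**Proof of Proposition 1.** We may assume that the stated bound is positive, so that $\alpha>0$. If $\lambda<\alpha L\lambda^J/\gamma$, then (7) is below one for $\lambda_0$ close to $\lambda^J$ and $\beta$ large. Lemma 6 gives stability. It remains to note that

$$\frac\alpha\gamma\ge1-\frac{H_d}{\theta L}-\theta(d-1)=1-2\sqrt{\frac{(d-1)H_d}{L}}.$$

The converse was shown after (2). $\square$

### Lower bound on the response time

**Lemma 8.** *Consider a redundancy system with capacities in $[1,M]$, at most $d$ copies per job, and $\mathbf EX^2<\infty$. Let $\lambda=(1-\varepsilon)\mu(V)$ with $0<\varepsilon\le\frac12$. Let $V_1,V_2\subseteq V$ be disjoint and of equal size, and let $\kappa>0$ be such that the vectors $\mu^\pm=\mu\pm\kappa(1_{V_1}-1_{V_2})$ are positive.*

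*Suppose that, with the same $P$ and $\lambda$, the system is stable under each of $\mu$, $\mu^+$ and $\mu^-$. Then, under $\mu$,*

$$\log(1+dM\bar T)\ge\frac{\delta\log(1/\varepsilon)-C}{\varepsilon},\qquad\delta=\frac{\kappa|V_1|}{\mu(V)},$$

*where $C$ depends only on $d$, $M$ and the law of $X$.*

The intuition is as follows. To waste little capacity, the copies of a job must see queue lengths that differ by a factor of about $1/\varepsilon$. Stability under both $\mu^+$ and $\mu^-$ forces about $1/\varepsilon$ such scales.

## 8 Conclusion

With identical copies and PS, the loss of throughput depends strongly on where the copies are placed. In large systems, static placement approaches the JSQ threshold without information on capacities or queue lengths. In the pooled model we also determined the order of the logarithm of the delay that this requires. That delay grows very fast, which gives a quantitative reason to use feedback or another scheduler at loads close to the maximum.

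Some questions remain open. We do not know whether the loss $O(L^{-1/2})$ in Proposition 1 is optimal. In the unconstrained model with $M\ge2$, $K$ even and finite variance, Lemma 8 applies with $\mu_v=3/2$, $\kappa=1/2$ and two halves of the servers. It bounds $\log\bar T$ below by order $\varepsilon^{-1}\log\varepsilon^{-1}$, whereas Proposition 2 gives order $\varepsilon^{-2}$. We have not closed this gap. Capacities that fluctuate over time are another natural direction.

## References

1. E. Anton, U. Ayesta, M. Jonckheere, I. M. Verloop. Improving the performance of heterogeneous data centers through redundancy. arXiv:2003.01394, 2020.
2. E. Anton, U. Ayesta, M. Jonckheere, I. M. Verloop. On the stability of redundancy models. *Operations Research* 69, 2021.
3. E. Anton, U. Ayesta, M. Jonckheere, I. M. Verloop. A survey of stability results for redundancy systems. arXiv:2103.10942, 2021.
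4. E. Anton, R. Righter, I. M. Verloop. Efficient scheduling in redundancy systems with general service times. *Queueing Systems* 106, 2024.
5. F. Baccelli, P. Brémaud. *Elements of Queueing Theory*. Springer, 2003.
6. T. Bonald, A. Proutière. On stochastic bounds for monotonic processor sharing networks. *Queueing Systems* 47, 2004.
7. J. Cruise, M. Jonckheere, S. Shneer. Stability of JSQ in queues with general server-job class compatibilities. *Queueing Systems* 95, 2020.
8. A. J. Felström, K. S. Zigangirov. Time-varying periodic convolutional codes with low-density parity-check matrix. *IEEE Trans. Inf. Theory* 45, 1999.
9. C. Gao, S. Iravani, O. Perry. Stability of fork-join systems with redundancy and heterogeneous servers. arXiv:2609.09237, 2026.
10. K. Gardner, S. Zbarsky, S. Doroudi, M. Harchol-Balter, E. Hyytiä, A. Scheller-Wolf. Queueing with redundant requests: exact analysis. *Queueing Systems* 83, 2016.
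11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
12. J. Hofbauer, W. H. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica* 70, 2002.
13. S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inf. Theory* 57, 2011.
14. S. Kudekar, T. Richardson, R. Urbanke. Spatially coupled ensembles universally achieve capacity under belief propagation. *IEEE Trans. Inf. Theory* 59, 2013.
15. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
16. R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 1962.
17. R. Ohashi, K. Kasai, K. Takeuchi. Multi-dimensional spatially-coupled codes. *Proc. IEEE ISIT*, 2013.
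18. Y. Raaijmakers, S. Borst. Achievable stability in redundancy systems. arXiv:2008.03478, 2020.
19. Y. Raaijmakers, S. Borst, O. Boxma. Stability of redundancy systems with processor sharing. arXiv:1912.00681, 2019.
20. I. Sason, G. Wiechman. Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel. *IEEE Trans. Inf. Theory* 55, 2009.
21. S. Walzer. Peeling close to the orientability threshold: spatial coupling in hashing-based data structures. *Proc. SODA*, 2021. arXiv:2001.10500.
22. A. Yedla, Y.-Y. Jian, P. S. Nguyen, H. D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inf. Theory* 60, 2014.

# APPENDIX

## A Proofs of Sections 5 and 6

### Proof of Proposition 2(i)

Let $n=\lfloor K/L\rfloor$ and $\eta=\varepsilon/(16M^2)$. Rank all servers by increasing capacity, breaking ties in a fixed way. Denote by $(s,i)$ the $s$-th slowest server of block $i$.

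*Step 1: the blocks have similar capacities.* Suppose that $(s,i)$ has rank below $K(s/n-\eta)$. Then block $i$ contains at least $s$ servers with rank below this value, whereas their expected number is at most $s-n\eta$. In a sample of size $n$ drawn without replacement, the number of marked items exceeds its mean by $n\eta$ or more with probability at most $e^{-2n\eta^2}$ [11]. Hence, with probability at least $1-Ke^{-2n\eta^2}$, every $(s,i)$ has rank at least $K(s/n-\eta)$. We work on this event.

Let $F(y)=\mu_{(\lceil Ky\rceil)}$ for $0<y\le1$, and $F(y)=1$ for $y\le0$. Server $(s,i)$ has capacity at least $\nu_s=F(s/n-\eta)\in[1,M]$. We are therefore in the setting of Lemma 7, with $S=\{1,\dots,n\}$, capacities $\nu$, and types uniform on $S^d$. Let $\Lambda\le nM$ be the value of (2) for these data.

*Step 2: comparison of $L\Lambda$ with $\lambda^J_d$.* A set $U\subseteq S$ of size $nx$ has $p[U]=x^d$. If $x\le1/M$, then $\lambda^J_d\le KM$ gives
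$$\nu(U)\ge nx\ge nMx^d\ge\frac nK\lambda^J_dx^d.$$

If $x>1/M$, then $\int_0^xF\ge1/M$, so
$$\frac{\nu(U)}n\ge\int_0^xF(y-\eta)\,dy\ge\int_0^xF-\eta M\ge(1-\eta M^2)\int_0^xF.$$
Moreover, with $j=\lfloor Kx\rfloor\ge d$,
$$K\int_0^xF\ge\sum_{l\le j}\mu_{(l)}\ge\lambda^J_d\frac{\binom jd}{\binom Kd}\ge\lambda^J_d\Big(x-\frac dK\Big)^d\ge\lambda^J_dx^d\Big(1-\frac{d^2M}K\Big).$$

Since $nL\ge K-L$, the two cases give
$$L\Lambda\ge\Big(1-\frac LK-\eta M^2-\frac{d^2M}K\Big)\lambda^J_d\ge\Big(1-\frac\varepsilon8\Big)\lambda^J_d.$$

*Step 3: stability.* Apply Lemma 7 with $\beta=2$ and $\lambda_0=(1-\varepsilon/8)\Lambda$. We have $\alpha\ge1-\varepsilon/8$ and $(2-\gamma)/\gamma\ge1-2\theta d=1-\varepsilon/8$. Thus
$$\rho\le\frac{1-\varepsilon}{(1-\varepsilon/8)^4}\le1-\frac\varepsilon2.$$
Lemma 6 gives stability and $\bar T\le8\varepsilon^{-2}\,2^{L+\max_sa_s}$.

*Step 4: a bound on the shifts.* By (6), the average $\bar a$ of the $a_s$ is at most $8M/(\varepsilon\theta)$. Suppose that $a_s\ge1$. Lowering $a_s$ by one lowers $\min_j(a_{s_j}+\xi_j)$ by one if some minimizing index has $s_j=s$, and otherwise leaves it unchanged. Minimality of $a$, a union bound and Markov's inequality give

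$$1\le\nu_s\le\lambda_0\,\frac dn\,\mathbf P(a_{s_2}+\xi_2\ge a_s)\le dM\,\frac{\bar a+1/\theta}{a_s}.$$

Hence $a_s\le9dM^2/(\varepsilon\theta)=144d^2M^2/\varepsilon^2$. Since $L\le129d^2/\varepsilon^2$, the bound on $\bar T$ follows. $\square$

### Proof of Proposition 2(ii)

Let $k$ attain the minimum defining $\lambda^J_d$, and put $g=\binom kd/\binom Kd$. Then $k\le\lambda^J_dg\le KMg$ and $g\le(k/K)^2$. It follows that $k/K\ge1/M$ and $g\ge1/M^2$.

Permute the capacities uniformly at random, independently of $P$, and let $U$ be the set that receives $\mu_{(1)},\dots,\mu_{(k)}$. Any set of at most $d$ servers lies in $U$ with probability at least $g$, so $\mathbf E\,P[U]\ge g$. By (1), stability at $(1+\varepsilon)\lambda^J_d$ requires $P[U]\le g/(1+\varepsilon)$. Since $P[U]\le1$, this fails with probability at least
$$g-\frac g{1+\varepsilon}\ge\frac{\varepsilon}{2M^2}.$$
Some fixed permutation has at least this failure probability. $\square$

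### Proof of Corollary 3

Let $x=k/K$. The $k$ slowest servers hold at least a fraction $x/(x+M(1-x))$ of the total capacity. If $M\le d$, the inequality between arithmetic and geometric means gives
$$x^{d-1}\big(x+M(1-x)\big)\le x^{d-1}\big(d-(d-1)x\big)\le1.$$
The fraction is therefore at least $x^d\ge\binom kd/\binom Kd$, and the minimum defining $\lambda^J_d$ is attained at $k=K$. $\square$

### Proof of Proposition 5(i)

Let $z=1-1/d$ and $n=\lceil d\log(4/\varepsilon)\rceil$. For $1\le k\le n$, set
$$\pi_k=\frac{z^{k-1}}d,\qquad \ell_k=\Big\lceil\frac{8d}\varepsilon z^{(k-1)/2}\Big\rceil.$$
Using $1-\sqrt z\ge1/(2d)$ and $n\le4d/\varepsilon$, we obtain

$$1-\sum_k\pi_k=z^n\le\frac\varepsilon4,\qquad\sum_k\frac{d\,\pi_k}{\ell_k+1}\le\frac\varepsilon4,\qquad\sum_k\ell_k\le\frac{18d^2}\varepsilon.\tag{8}$$

*The rule.* Consider the box with one coordinate $x_{c,k,s}\in\{0,\dots,\ell_k\}$ for each $c\in\mathcal C$, $k\le n$ and $s\in c$. Let $L$ be its cardinality, and index the servers of each pool by its points. Write $\mathbf 1_{c,k,s}$ for the unit vectors.

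A type-$c$ job draws a class $k$ with probability $\pi_k$ and a uniform point $x$. It sends its copies to the servers $(s,x+\mathbf 1_{c,k,s})$, $s\in c$. If no class was drawn, or one of these points is outside the box, the whole draw is repeated. By (8), a draw is accepted with probability at least $1-\varepsilon/2$.

*The weights.* Given the capacities, take routing fractions as in (3). For each $c$, we assign the classes in increasing order to pools $\chi(c,k)\in c$ so that
$$\sum_{k:\ \chi(c,k)=s}\pi_k\le r_{c,s}\qquad(s\in c).$$
This is possible. Before class $k$ is assigned, the unused parts of the $r_{c,s}$ sum to $z^{k-1}$, so one of them is at least $\pi_k$.

Put $\beta=4\lambda^J/(\varepsilon\mu_{\min})$, which exceeds one because $\lambda^J\ge\mu_{\min}$. Define
$$h_{(s,x)}=\beta^{\tau(x)},\qquad\tau(x)=\sum_{c,k}\ \sum_{s'\in c\setminus\{\chi(c,k)\}}x_{c,k,s'}.$$
For a job placed with $(c,k,x)$, the server in pool $\chi(c,k)$ has weight $\beta^{\tau(x)}$, and its other servers have weight $\beta^{\tau(x)+1}$.

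For a given server and a given pair $(c,k)$, at most one point $x$ sends a copy to that server. At a server of pool $s$, the left side of (5) is therefore at most
$$\frac{\lambda}{(1-\varepsilon/2)L}\Big(\sum_{c\ni s}p_cr_{c,s}+\frac1\beta\Big)\le\frac{1-\varepsilon}{1-\varepsilon/2}\Big(1+\frac\varepsilon4\Big)\mu_s\le\Big(1-\frac\varepsilon4\Big)\mu_s.$$
By (8), $0\le\tau\le18|\mathcal C|d^3/\varepsilon$. Lemma 6 with $\rho=1-\varepsilon/4$ completes the proof. $\square$

### Proof of Proposition 5(ii)

Rescale time so that $\mu_{\min}=1$. Let $r$ be positive routing fractions showing that $\mu$ is interior. Choose a type $c$ containing two pools $s_1\ne s_2$, and let
$$\kappa=\tfrac12\mu(S)\,p_c\min(r_{c,s_1},r_{c,s_2}).$$

Move capacity $\kappa$ per server from one of these pools to the other, in either direction. Adjusting $r_{c,s_1}$ and $r_{c,s_2}$ shows that the new vector is still interior. All three vectors thus have $\lambda^J=\mu(S)$, and an $\varepsilon$-efficient rule is stable under each of them at $\lambda=(1-\varepsilon)L\mu(S)$.

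Apply Lemma 8 with these two pools as $V_1$ and $V_2$. The constants $\delta=\kappa/\mu(S)$ and $C$ depend neither on $L$ nor on the rule. The claim follows with $\delta_0=\delta/2$ for all sufficiently small $\varepsilon$. $\square$

## B Proofs of Section 7

### Proof of Lemma 6

Scale $h$ so that $\min_v\mu_vh_v=1$. We build a stationary upper-bound system with $k$ permanent copies at every server. The construction follows the monotone scheme of Loynes [16], and the comparison is of the kind used in [1, 6].

*Step 1: an inequality for stationary processes.* Let $R(t)$, $t\in\mathbb R$, be a measurable stationary process with finite mean, bounded below by a positive constant. Let $\tau(x)$ be the first $t\ge0$ with $\int_0^tdy/R(y)\ge x$. We claim that

$$\mathbf E\,\tau(x)\le x\,\mathbf ER(0).\tag{9}$$

Let $I(t)=1\{|\int_0^tdy/R(y)|<x\}$. Shifting time by $-t$ shows that
$$\mathbf EI(t)=\mathbf EI(-t),\qquad \mathbf E\Big[I(t)\frac{R(t)}{R(0)}\Big]=\mathbf E\Big[I(-t)\frac{R(0)}{R(-t)}\Big].$$
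Since $y+1/y\ge2$ for $y>0$,

$$\begin{aligned}
2\,\mathbf E\tau(x)=\int_{\mathbb R}\mathbf EI(t)\,dt
&\le\frac12\int_{\mathbb R}\mathbf E\Big[I(t)\Big(\frac{R(0)}{R(t)}+\frac{R(t)}{R(0)}\Big)\Big]dt\\
&=\mathbf E\Big[R(0)\int_{\mathbb R}\frac{I(t)}{R(t)}\,dt\Big]\le2x\,\mathbf ER(0).
\end{aligned}$$

*Step 2: the iteration.* Let $\omega=\{(t_j,A_j,X_j)\}$ be the marked Poisson arrival process on the whole line. For each integer $k\ge1$, set $Q^{0,k}\equiv0$ and define

$$D_j^{n+1,k}=\inf\Big\{t\ge t_j:\ \max_{v\in A_j}\int_{t_j}^t\frac{\mu_v\,dy}{k+Q_v^{n,k}(y)}\ge X_j\Big\},$$
$$Q_v^{n+1,k}(t)=\#\{j:\ v\in A_j,\ t_j\le t<D_j^{n+1,k}\}.$$

These quantities increase with $n$. Each $Q^{n,k}$ is stationary, and the set of jobs that it counts at time $t$ depends only on the arrivals up to $t$.

Let $\omega'$ be $\omega$ with one job added. Then, for all $v$ and $t$,

$$Q_v^{n,k}(t;\omega')\le1+Q_v^{n,k+1}(t;\omega).\tag{10}$$

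This is clear for $n=0$. If it holds for $n$, the service rates in the next iteration for $(k,\omega')$ are at least those for $(k+1,\omega)$. Every job of $\omega$ therefore leaves no later, and the added job contributes at most one.

*Step 3: a bound on the means.* Let $b_k=\sum_{i\ge1}\rho^i(k+i)$, so that $b_k=\rho(k+1+b_{k+1})$. We show by induction on $n$ that

$$\mathbf EQ_v^{n,k}(0)\le b_k\mu_vh_v\qquad\text{for all }k\text{ and }v.\tag{11}$$

Assume (11) for $n$. Add a job at time 0, with set $A$ and an independent size $X$. By (10), in iteration $n+1$ its copy at $u\in A$ is served at rate at least $\mu_u/(k+1+Q_u^{n,k+1}(t;\omega))$. By (9) and $\mu_uh_u\ge1$, its mean response time is at most

$$\min_{u\in A}\frac{k+1+b_{k+1}\mu_uh_u}{\mu_u}\le(k+1+b_{k+1})\min_{u\in A}h_u.\tag{12}$$

The Mecke formula [15, Theorem 4.1] expresses the mean of a sum over Poisson points as the integral, against the intensity, of the mean for an added point. Together with stationarity and (5), it gives
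$$\mathbf EQ_v^{n+1,k}(0)\le\lambda\sum_{A\ni v}P_A\,(k+1+b_{k+1})\min_{u\in A}h_u\le b_k\mu_vh_v.$$
This proves (11).

Let $n\to\infty$, and denote the limits by $D_j^k$ and $Q^k$. By monotone convergence they satisfy (11) and (12), so they are almost surely finite. The process $Q_v^k(t)$ counts the jobs with $v\in A_j$ and $t_j\le t<D_j^k$. By dominated convergence,

$$\max_{v\in A_j}\int_{t_j}^{D_j^k}\frac{\mu_v\,dy}{k+Q_v^k(y)}=X_j.\tag{13}$$

*Step 4: comparison.* Start the original system at time 0 with at most $k$ jobs, and feed it the later arrivals of $\omega$. We claim that each new job $j$ leaves by time $D_j^k$. If not, take an offending job with the smallest $D_j^k$. Before that time, $Q_v(t)\le k+Q_v^k(t)$ for every $v$. By (13), the job is then complete at $D_j^k$, a contradiction.

Thus $Q_v\le k+Q_v^k$ at all times $t\ge0$. By (9), the initial jobs leave in finite time. From then on, the original system is empty whenever $Q^k=0$.

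*Step 5: stability.* For some $m$, with positive probability, $Q^k$ counts at most $m$ jobs at time 0, all of size at most $m$. Independently, and with positive probability, no job arrives in $(0,t_0]$, where $t_0=m(k+m)/\mu_{\min}$. When both events occur, $Q^k(t_0)=0$.

By ergodicity of the Poisson process, $Q^k=0$ during a positive fraction of time. The original system therefore empties from every initial state and is empty during a positive fraction of time. Its empty periods have mean $1/\lambda$, so the renewal-reward theorem shows that its cycles have finite mean.

Finally, start empty, take $k=1$, and average the response times over jobs. By Step 4 and (12),
$$\bar T\le(2+b_2)\max_vh_v=\frac{2-\rho}{(1-\rho)^2}\max_vh_v.\qquad\square$$

### Proof of Lemma 7

Each offset is the integer part of an exponential variable of rate $\theta$. Hence $\mathbf E\xi_j\le1/\theta$ and $\mathbf E\max_j\xi_j\le H_d/\theta$.

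*Step 1: the minimizer.* Applying (2) to the level sets of $a$ gives
$$\lambda^J\,\mathbf E\min_ja_{s_j}=\lambda^J\sum_{m\ge1}p[\{s:a_s\ge m\}]\le\sum_s\mu_sa_s.$$
By using an index that minimizes $a_{s_j}$, we also get $\mathbf E\min_j(a_{s_j}+\xi_j)\le\mathbf E\min_ja_{s_j}+1/\theta$. Therefore
$$\Psi(a)\ge\Big(1-\frac{\lambda_0}{\lambda^J}\Big)\sum_s\mu_sa_s-\frac{\lambda_0}\theta.$$
So $\Psi$ has a minimizer $a$, and $\Psi(a)\le\Psi(0)\le0$ gives (6).

Write $y_j=a_{s_j}+\xi_j$ and $y_{-j}=\min_{l\ne j}y_l$, where an empty minimum is $+\infty$. Raising $a_s$ by one never lowers $\min_jy_j$. It raises that minimum by one whenever the minimizing index is unique and has $s_j=s$. Minimality of $a$ thus implies

$$\lambda_0\,\mathbf E\sum_j1\{s_j=s,\ y_j<y_{-j}\}\le\mu_s.\tag{14}$$

*Step 2: removing the boundary.* For each type, a draw in Definition 1 is accepted with probability at least $1-\mathbf E\max_j\xi_j/L\ge\alpha$. Given the type, the offsets and $j$, at most one value of $i_0$ puts copy $j$ at position $i$. The weights of the chosen servers are $\beta^{i_0+y_j}$, and their ratios do not depend on $i_0$. At $v=(s,i)$, the left side of (5) is therefore at most

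$$\frac{\lambda}{\alpha L}\,\mathbf E\sum_j1\{s_j=s\}\min\big(1,\beta^{\,y_{-j}-y_j}\big).\tag{15}$$

*Step 3: the wasted service.* For every integer $m$, we have $\mathbf P(\xi_l\ge m-1)\le e^\theta\,\mathbf P(\xi_l\ge m)$. Condition on the type and on $\xi_j$. There are at most $d-1$ other offsets, and they are independent, so
$$\mathbf P(y_{-j}\ge y_j-m)\le\gamma^{m+1}\,\mathbf P(y_{-j}>y_j),\qquad m\ge0.$$
We also have the identity
$$\min\big(1,\beta^{\,y_{-j}-y_j}\big)=\Big(1-\frac1\beta\Big)\sum_{m\ge0}\beta^{-m}\,1\{y_{-j}\ge y_j-m\}.$$
Its conditional mean is thus at most $\frac{\gamma(\beta-1)}{\beta-\gamma}\,\mathbf P(y_{-j}>y_j)$. Substituting in (15) and using (14) gives (7). $\square$

### Proof of Lemma 8

We work with the stationary system under $\mu$ and may assume that $\bar T<\infty$. By Little's law, $\sum_v\mathbf EQ_v\le d\lambda\bar T$. Exchanging $V_1$ and $V_2$ if necessary, we assume that
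$$\sum_{v\in V_1}\mathbf E\log(1+Q_v)\ge\sum_{v\in V_2}\mathbf E\log(1+Q_v).$$
Put
$$N=\log(1/\varepsilon),\qquad f_v(t)=\log(1+Q_v(t))+N\,1\{v\in V_1\}.$$
We bound $\sum_v\mu_v\mathbf Ef_v$ from below and from above.

Let $\mathbf P^0$ and $\mathbf E^0$ refer to a typical job, which arrives at time 0 with set $A$ and size $X$. The state at $0^-$ is stationary and independent of $(A,X)$, and later arrivals are Poisson. Let $T$ be the response time of this job and $w$ the server that completes it. We call the copy at $w$ the *winning* copy. All ties are broken by a fixed order on $V$. We use Campbell's formula [5]: the mean rate of a quantity accumulated by jobs is $\lambda$ times its mean for a typical job.

*Step 1: the lower bound.* Apply (1), for the capacities $\mu^-$, to the sets $\{v:f_v>y\}$ and integrate over $y>0$. This gives $\lambda\sum_AP_A\min_{v\in A}f_v\le\sum_v\mu_v^-f_v$. Taking expectations,

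$$\lambda\,\mathbf E^0\Big[X\min_{v\in A}f_v(0^-)\Big]+\kappa|V_1|N\le\sum_v\mu_v\mathbf Ef_v.\tag{16}$$

*Step 2: the upper bound.* Let $W_v(t)$ be the fraction of the capacity of $v$ that is idle or given to non-winning copies. Winning copies receive service at total mean rate $\lambda$, so

$$\sum_v\mu_v\mathbf EW_v=\varepsilon\mu(V).\tag{17}$$

We apply Jensen's inequality with the weights $\mu_vW_v/(\varepsilon\mu(V))$, and use $\sum_v\mu_v\mathbf E(1+Q_v)\le\mu(V)(1+dM\bar T)$. This yields

$$\sum_v\mu_v\mathbf E[W_vf_v]\le\varepsilon\mu(V)\big(2N+\log(1+dM\bar T)\big).\tag{18}$$

For the winning copy, $\mu_w\,dt/(XQ_w(t))$ is a probability measure on $[0,T)$, and $1+Q_w\le2Q_w$ on this interval. Campbell's formula and Jensen's inequality give

$$\begin{aligned}
\sum_v\mu_v\mathbf E[(1-W_v)f_v]&=\lambda\,\mathbf E^0\int_0^Tf_w(t)\frac{\mu_w\,dt}{Q_w(t)}\\
&\le\lambda\,\mathbf E^0\Big[X\Big(\log\frac{2MT}X+N1\{w\in V_1\}\Big)\Big].
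\end{aligned}\tag{19}$$

Define
$$\Gamma=\log\frac{2MT}X+N1\{w\in V_1\}-\min_{v\in A}f_v(0^-).$$
All expectations in (16)–(19) are finite. Combining them and using $2\varepsilon N\le1$, we get

$$\delta N\le(1-\varepsilon)\,\mathbf E^0[X\Gamma]+1+\varepsilon\log(1+dM\bar T).\tag{20}$$

It remains to bound $\mathbf E^0[X\Gamma]$ by a constant.

*Step 3: a pathwise bound on $\Gamma$.* Let $Z=\min(X,1)$. Let $\sigma\le T$ be the first time at which a copy of the job has received service $Z$, and let $u$ be its server. For $v\in A$, let $Y_v\in(0,Z]$ be the service received at $v$ by time $\sigma$.

For $t\le T$, let $G_v(t)$ be the sum of $1/Q_v(y^-)$ over the arrival times $y\in(0,t]$ at server $v$. An arrival raises $\log Q_v$ by at most $1/Q_v(y^-)$, so

$$Q_v(t')\le Q_v(t)\,e^{G_v(t')-G_v(t)},\qquad0\le t\le t'<T.\tag{21}$$

Set
$$G=\sum_{v\in A}G_v(\sigma),\qquad G'=G_u(T)-G_u(\sigma),\qquad Y=\sum_{v\in A\setminus\{u\}}Y_v.$$

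Since $Q_v(0)=1+Q_v(0^-)$ and $\mu_v\ge1$, inequality (21) gives $Y_v\ge\sigma e^{-G}/(1+Q_v(0^-))$. Equivalently,
$$\log(1+Q_v(0^-))\ge\log\frac\sigma Z+\log\frac Z{Y_v}-G.$$
For $v=u$ the middle term vanishes. For $v\ne u$ it is at least $N-Y_v/(\varepsilon Z)$, because $\log y\le y$. Hence

$$\min_{v\in A}f_v(0^-)\ge\log\frac\sigma Z+N1\{u\in V_1\}-G-\frac Y{\varepsilon Z}.\tag{22}$$

Next, $Z=\int_0^\sigma\mu_u\,dt/Q_u(t)$, so $Q_u\le\mu_u\sigma/Z$ at some time before $\sigma$. By (21), the copy at $u$ is served at rate at least $(Z/\sigma)e^{-G_u(T)}$ during $[\sigma,T)$. It receives at most $X-Z$ in that interval. Therefore
$$T\le\sigma+(X-Z)\frac\sigma Ze^{G_u(T)}\le X\,\frac\sigma Z\,e^{G+G'}.$$
Together with (22), this gives

$$\Gamma\le\log(2M)+2G+G'+\frac Y{\varepsilon Z}+N1\{w\ne u\}.\tag{23}$$

*Step 4: expectations.* Since $\mathbf EX=1$, the event $\{X\ge1\}$ has positive probability. Let $m_i=\mathbf E[X^i\mid X\ge1]$ for $i=1,2$. The variables $G$, $Y$ and $u$ depend on $X$ only through $Z$. Conditionally on $X\ge1$, they are thus independent of $X$. As $X\le X/Z=\max(X,1)$,

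$$\mathbf E^0[XG]\le m_1\mathbf E^0G,\qquad\mathbf E^0[XY/Z]\le m_1\mathbf E^0Y.\tag{24}$$

Let $\Delta_v=\lambda\sum_{A\ni v}P_A$ be the arrival rate of copies at $v$. Then $\sum_v\Delta_v\le d\lambda$. The times $\sigma$ and $T$ are stopping times for the filtration generated by the state at time 0, including $X$, and the later arrivals. Up to $T$, the compensator of $G_v$ is $\Delta_v\int_0^tdy/Q_v(y)$. This is $\Delta_v/\mu_v$ times the service received by the copy at $v$.

*The term $G$.* Server $v$ works at rate at most $\mu_v$, so $\lambda\mathbf E^0[Y_v;\,v\in A]\le\mu_v$. Hence
$$\mathbf E^0G=\sum_v\frac{\Delta_v}{\mu_v}\mathbf E^0[Y_v;\,v\in A]\le\frac1\lambda\sum_v\Delta_v\le d.$$

*The term $G'$.* Given the history up to $\sigma$, the mean of $G'$ is at most $\Delta_u(X-Z)\le\Delta_uX\,1\{X\ge1\}$. A job with $u=v$ and $X\ge1$ takes at least one unit of service from $v$, so $\lambda\mathbf P^0(u=v,\,X\ge1)\le M$. Therefore
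$$\mathbf E^0[XG']\le m_2\sum_v\Delta_v\,\mathbf P^0(u=v,\,X\ge1)\le m_2dM.$$

*The term $Y$.* By (17), the total service given to the non-winning copies of a typical job has mean at most $\varepsilon\mu(V)/\lambda\le2\varepsilon$. This service is at least $\sum_{v\in A\setminus\{w\}}Y_v\ge Y$, because $Y_w\le Y_u$. Thus $\mathbf E^0Y\le2\varepsilon$.

*The last term.* If $w\ne u$, then $X>1$ and the non-winning copy at $u$ receives at least one unit of service. Hence $\mathbf P^0(w\ne u)\le2\varepsilon$. By the Cauchy–Schwarz inequality and $N\sqrt\varepsilon\le1$,
$$N\,\mathbf E^0[X;\,w\ne u]\le\sqrt{2\,\mathbf EX^2}.$$

With (23) and (24), these estimates give
$$\mathbf E^0[X\Gamma]\le C_0:=\log(2M)+2m_1(d+1)+m_2dM+\sqrt{2\,\mathbf EX^2}.$$
Inequality (20) now proves the lemma with $C=C_0+1$. $\square$
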